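# A short primal proof of convergence for domain decomposition in entropic unbalanced optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain decomposition solves a large transport problem by repeatedly optimizing the plan on small cells. Medina, Nguyen and Schmitzer extended the method to entropic unbalanced transport and proved that a sequential and a parallel version converge on finite spaces. Their proof constructs dual potentials on each cell and glues them together. We prove all of their convergence statements, under the same hypotheses, without duality. The proof consists of a variation of one entry of the plan, one limit argument that serves both algorithms, and Jensen's inequality. As a supplement, we show that for a Kullback–Leibler penalty the parallel algorithm with the standard weights converges at rate $O(1/k)$, also on infinite spaces.

## 1 Introduction

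### 1.1 Motivation

**Unbalanced optimal transport.** Let $\mu$ and $\nu$ be non-negative measures on spaces $X$ and $Y$, let $c$ be a cost function and let $\varepsilon>0$. The entropic unbalanced transport problem [2, 3] is to minimize the *score*

$$
E(\pi)=\langle c,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi\mid\mu\otimes\nu)+D_1(\mathrm P_X\pi\mid\mu)+D_2(\mathrm P_Y\pi\mid\nu) \tag{1.1}
$$

over non-negative measures $\pi$ on $X\times Y$. The divergences $D_1$ and $D_2$ replace the marginal constraints of balanced transport.

**Domain decomposition.** The method goes back to Benamou [4], and its entropic version to Bonafini and Schmitzer [5]. One partitions $X$ into cells and re-optimizes the part of the plan that starts in each cell. In (1.1) the term $D_2$ couples the cells. Medina, Nguyen and Schmitzer [1] therefore either visit the cells one by one, or solve them simultaneously and damp the corrections by weights. Their main result [1, Propositions 3.9 and 3.11–3.13] is that both algorithms converge to the minimizer when $X$ and $Y$ are finite. The weights only have to perform as well as some continuous rule that strictly decreases the score.

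Their proof follows the pattern of the balanced case [5, Proposition 4]. It imports primal-dual optimality conditions from [3]. It then proves existence, uniqueness and bounds for the dual solutions of the cell problems [1, Lemmas 3.5 and 3.6], and continuity of the cell solution map [1, Lemma 3.7]. Three cluster point arguments follow, each of which ends by assembling the cell potentials into global ones. We know of no other proof of the full result.

**Block coordinate descent.** General theory covers parts of the statement. The sequential algorithm is a block coordinate descent [1, Remark 3.2], so the theorems of Tseng [7] or Razaviyayn, Hong and Luo [8] apply once a regularity condition has been verified. These theorems do not treat the weighted parallel update. The analyses of parallel block methods in [9–12] assume a differentiable coupling term, whereas $D_2$ may have infinite slope at zero, and they concern particular step size rules.

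### 1.2 Outline

Section 2 fixes the setting, which is that of the convergence results in [1].

**A primal convergence proof.** Section 3 contains the whole proof. It rests on two observations.

First, in unbalanced transport a single entry of the plan can be changed on its own, and every entry lies in some cell. Optimality on all cells therefore forces the gradient of $E$ to vanish. This makes the dual problems, their analysis and the gluing unnecessary.

Second, a sequential step is a parallel step on a batch of one cell. One limit argument then covers both algorithms and all admissible weights. In it we pass to the limit in the inequalities that define a step, so no separate stability result is needed.

The tools are classical. Combining descent with a closed relation between input and output is Zangwill's principle [6]. Shifting a subsequence through a cycle of blocks is a device from [7] and [8, Theorem 2]. Schemes between sequential and parallel appear in [10], and it is folklore that entropy keeps minimizers positive. The comparison condition on the weights and the Jensen step (3.5) are taken from [1]. Our contribution is the reduction of the theorem to these few steps, all of which we carry out in full.

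**Infinite spaces.** Section 4 is not needed for the theorem of [1]. It shows that a primal argument also gives a rate in a setting that [1] leaves open.

## 2 Background

### 2.1 Setting and notation

- Until the end of Section 3, $X$ and $Y$ are finite, $\mu$ and $\nu$ give positive mass to every point, $c\colon X\times Y\to\mathbb R$ and $\varepsilon>0$.
- A *plan* is an array $\pi\in[0,\infty)^{X\times Y}$. Its marginals are $\mathrm P_X\pi(x)=\sum_y\pi(x,y)$ and $\mathrm P_Y\pi(y)=\sum_x\pi(x,y)$.
- A function $\varphi$ on $[0,\infty)$ defines the divergence $D_\varphi(\rho\mid m)=\sum_z\varphi(\rho(z)/m(z))\,m(z)$.
- We write $D_i=D_{\varphi_i}$ for $i=1,2$, and $\mathrm{KL}=D_h$, where $h(s)=s\log s-s+1$ and $h(0)=1$.

### 2.2 Entropic unbalanced optimal transport

The hypotheses on the penalties are those of [1, Definition 2.1 and Assumption 3.3].

**Assumption 2.1.** The functions $\varphi_1,\varphi_2\colon[0,\infty)\to[0,\infty)$ are convex and lower semicontinuous, and continuously differentiable on $(0,\infty)$.

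Each $\varphi_i$ is also continuous at $0$, because $\varphi_i(s)\le(1-s)\varphi_i(0)+s\varphi_i(1)$ for $s\in[0,1]$. The function $h$ is continuous, strictly convex and superlinear, and $D_1,D_2\ge0$. Hence

$$
E\text{ is finite, continuous and strictly convex, and its sublevel sets are compact.} \tag{2.1}
$$

So $E$ has exactly one minimizer on each non-empty closed convex set of plans. We denote the global minimizer by $\pi^\dagger$.

### 2.3 Domain decomposition

**Definition 2.2 (Cell subproblem).** A *cell* is a non-empty set $J\subseteq X$. For a plan $\pi$, let $\pi_J$ be its restriction to $J\times Y$, extended by zero, and let $\pi_{-J}=\pi-\pi_J$. The *cell solution* is

$$
S_J(\pi)=\operatorname{argmin}\,\{E(\pi_{-J}+\sigma):\ \sigma\text{ a plan supported in }J\times Y\}.
$$

We say that $\pi$ is *optimal on $J$* if $S_J(\pi)=\pi_J$.

The objective here differs from that of [1, Definition 3.1] by a term independent of $\sigma$, so the solutions agree. Since $\sigma=\pi_J$ is a candidate and the minimizer is unique,

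$$
E(\pi_{-J}+S_J(\pi))\le E(\pi),\qquad\text{with equality only if $\pi$ is optimal on $J$.} \tag{2.2}
$$

Both algorithms of [1] alternate between two partitions $\mathcal J_A$ and $\mathcal J_B$ of $X$ into cells. The *sequential* algorithm replaces $\pi_J$ by $S_J(\pi)$ for one cell after another. The *parallel* algorithm computes all cell solutions of a partition from the same plan. It then replaces each $\pi_J$ by a convex combination of $\pi_J$ and $S_J(\pi)$.

## 3 Convergence of unbalanced domain decomposition

### 3.1 Joint formulation of the sequential and parallel algorithms

A *batch* is a non-empty family of pairwise disjoint cells.

> **Algorithm 1: Domain decomposition by batches**
>
> **Input:** a plan $\pi^0$ and batches $\mathcal B^0,\mathcal B^1,\dots$
>
> **Output:** a sequence of plans $(\pi^k)_k$
>
> For $k=0,1,\dots$, compute $\tilde\pi^k_J=S_J(\pi^k)$ for all $J\in\mathcal B^k$, choose weights $\theta^k_J\in[0,1]$, and set
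> $$\pi^{k+1}=\pi^k+\sum_{J\in\mathcal B^k}\theta^k_J\,(\tilde\pi^k_J-\pi^k_J). \tag{3.1}$$

**Assumption 3.1.** There is an integer $p\ge1$ such that the cells of any $p$ consecutive batches cover $X$.

The parallel algorithm uses the batches $\mathcal J_A,\mathcal J_B,\mathcal J_A,\dots$, so $p=1$. The sequential algorithm uses batches of one cell with weight $1$, and $p=|\mathcal J_A|+|\mathcal J_B|$ works.

The next definition restates the hypothesis of [1, Proposition 3.11] for batches.

**Definition 3.2 (Descent rule).** For each batch $\mathcal B$ in use, let weights $w_J(\pi,\tilde\pi)\in[0,1]$, $J\in\mathcal B$, be given that depend continuously on a plan $\pi$ and on cell plans $\tilde\pi=(\tilde\pi_J)_{J\in\mathcal B}$. Put

$$
T_{\mathcal B}(\pi,\tilde\pi)=\pi+\sum_{J\in\mathcal B}w_J(\pi,\tilde\pi)\,(\tilde\pi_J-\pi_J).
$$

These weights form a *descent rule* if, for every plan $\pi$ and for $\tilde\pi=(S_J(\pi))_{J\in\mathcal B}$,

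$$
E(T_{\mathcal B}(\pi,\tilde\pi))<E(\pi)\qquad\text{unless $\tilde\pi_J=\pi_J$ for all $J\in\mathcal B$.} \tag{3.2}
$$

In the exceptional case $T_{\mathcal B}(\pi,\tilde\pi)=\pi$, so a descent rule never increases the score.

### 3.2 A property of the cell subproblem

**Lemma 3.3.** *Let Assumption 2.1 hold. If a plan $\pi$ is optimal on each cell of a family that covers $X$, then $\pi=\pi^\dagger$.*

*Proof.* Every entry belongs to $J\times Y$ for one of these cells $J$. So no change of a single entry of $\pi$ lowers the score.

Suppose that $\pi(x,y)=0$, and raise this entry to $t\in(0,1]$. The entropic term changes by $\varepsilon t\log t$ plus a constant multiple of $t$. The other terms are finite and convex in $t\in[0,1]$, so they increase by at most a constant multiple of $t$. The total change is at most $\varepsilon t\log t+Ct$. This is negative for small $t$, a contradiction.

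Thus all entries of $\pi$, and hence of its marginals, are positive. So $E$ is differentiable at $\pi$, and all its partial derivatives vanish there. Since $E$ is convex, $\pi$ is its minimizer. ∎

### 3.3 Convergence for general weights

**Proposition 3.4.** *Let Assumptions 2.1 and 3.1 hold and let $\pi^0$ be any plan. Suppose that, for some descent rule, the iterates of Algorithm 1 satisfy*

$$
E(\pi^{k+1})\le E\big(T_{\mathcal B^k}(\pi^k,\tilde\pi^k)\big)\qquad\text{for all }k. \tag{3.3}
$$

*Then $\pi^k\to\pi^\dagger$.*

*Proof.* By (3.2) and (3.3), the scores $E(\pi^k)$ decrease to a limit $L$. By (2.2), all plans $\pi^k$ and $\pi^k_{-J}+\tilde\pi^k_J$ lie in the compact set $\{E\le E(\pi^0)\}$. So $\pi^k$ and $\tilde\pi^k$ are bounded, and it suffices to show that every cluster point $\pi$ of $(\pi^k)_k$ equals $\pi^\dagger$.

Let $\pi^k\to\pi$ along an infinite set of indices $K$. Then $E(\pi)=L$. There are only finitely many batches, so after shrinking $K$ we have $\mathcal B^k=\mathcal B$ and $\tilde\pi^k\to\tilde\pi$ along $K$. For $k\in K$, $J\in\mathcal B$ and every plan $\sigma$ supported in $J\times Y$,

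$$
E(\pi^k_{-J}+\tilde\pi^k_J)\le E(\pi^k_{-J}+\sigma)
\qquad\text{and}\qquad
E(\pi)=L\le E\big(T_{\mathcal B}(\pi^k,\tilde\pi^k)\big). \tag{3.4}
$$

Both inequalities pass to the limit along $K$, by continuity of $E$ and $T_{\mathcal B}$. The first gives $\tilde\pi_J=S_J(\pi)$. The second, together with (3.2), then gives $\tilde\pi_J=\pi_J$. So $\pi$ is optimal on every cell of $\mathcal B$.

Moreover $\tilde\pi^k_J-\pi^k_J\to0$ along $K$, and so $\pi^{k+1}\to\pi$ along $K$ by (3.1). We can therefore repeat the preceding paragraph with $K+1$ in place of $K$. After $p$ rounds, $\pi$ is optimal on the cells of $\mathcal B^{k-p+1},\dots,\mathcal B^k$, for any $k$ in the last index set. These cells cover $X$, and Lemma 3.3 gives $\pi=\pi^\dagger$. ∎

### 3.4 Convergence of the sequential and parallel algorithms

**Proposition 3.5.** *Let Assumption 2.1 hold. The constant weights $1/|\mathcal B|$ form a descent rule. Consequently the sequential algorithm converges to $\pi^\dagger$ from every initial plan. So does the parallel algorithm with any of the following weights:*

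1. *safe: all weights equal $1/|\mathcal B|$;*
2. *swift: the better of the constant weights $1/|\mathcal B|$ and $1$;*
3. *opt: the best weights in $[0,1]^{\mathcal B}$;*
4. *line: the best common weight in $[1/|\mathcal B|,1]$.*

*Proof.* Let $\tilde\pi_J=S_J(\pi)$. The update with weights $1/|\mathcal B|$ is the average of the plans $\pi_{-J}+\tilde\pi_J$. By convexity and (2.2),

$$
E\Big(\pi+\frac1{|\mathcal B|}\sum_{J\in\mathcal B}(\tilde\pi_J-\pi_J)\Big)\le\frac1{|\mathcal B|}\sum_{J\in\mathcal B}E(\pi_{-J}+\tilde\pi_J)\le E(\pi). \tag{3.5}
$$

The last inequality is strict unless $\tilde\pi_J=\pi_J$ for all $J\in\mathcal B$. This is (3.2).

The sequential algorithm uses exactly this rule, with $|\mathcal B|=1$. Each of the four parallel choices minimizes the score over a set of weights that contains the safe ones. So (3.3) holds in every case, and Proposition 3.4 applies. ∎

**Remark 3.6 (Correspondence with [1]).** This proves all convergence statements of [1].

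| Statement in [1] | Content | Proved here by |
|---|---|---|
| Proposition 3.9 | sequential algorithm | Proposition 3.5 |
| Proposition 3.11 | continuous weights with strict descent | Proposition 3.4, with $p=1$ and equality in (3.3) |
| Proposition 3.12 | any weights that perform at least as well | Proposition 3.4, with $p=1$ |
| Proposition 3.13 | safe, swift, opt and line weights | Proposition 3.5 |

The *staggered* strategy of [1, Section 4.2] splits each partition into batches and applies the swift weights to these in turn. The propositions of [1] on weights are stated for whole partitions. Proposition 3.4 contains this strategy directly, provided that the cell solutions and score comparisons are exact.

**Remark 3.7 (Why no potentials are needed).** At a positive plan,

$$
\frac{\partial E}{\partial\pi(x,y)}=c(x,y)+\varepsilon\log\frac{\pi(x,y)}{\mu(x)\nu(y)}+\varphi_1'\Big(\frac{\mathrm P_X\pi(x)}{\mu(x)}\Big)+\varphi_2'\Big(\frac{\mathrm P_Y\pi(y)}{\nu(y)}\Big).
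$$

Up to sign, the last two terms are the potentials that [1] obtains from the dual cell problems. They are explicit functions of the plan and do not refer to a cell, so there is nothing to glue. In balanced transport the constraints forbid changing a single entry. The potentials are then Lagrange multipliers, which have to be matched across cells as in [5].

## 4 A rate on general spaces

On infinite spaces the cell solution need not be weak* continuous [1, Remark 3.8], which is why [1] works on finite ones. For the penalty $D_2=\lambda\,\mathrm{KL}$ used in the experiments of [1], the parallel algorithm can be analysed without cluster points. We test each cell problem with a point on the segment towards $\pi^\dagger$. This test and the resulting recursion are standard for subspace correction methods [11, 12]. Lemma 4.1 replaces the smoothness estimate assumed there.

In this section $X$ and $Y$ are compact metric spaces, and $\mu,\nu$ are finite non-zero measures. The cost $c\ge0$ is measurable, $\varepsilon,\lambda>0$, and $\varphi_2=\lambda h$. The function $\varphi_1\colon[0,\infty)\to[0,\infty]$ need only be convex and lower semicontinuous. Cells are measurable sets, sums become integrals, and $\|\cdot\|$ is the total variation norm.

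Plans of finite score have densities in $L^1(\mu\otimes\nu)$. In this space the sublevel sets of $E$ are convex, closed by Fatou's lemma, and uniformly integrable because $h$ is superlinear. By the Dunford–Pettis theorem they are weakly compact. So if $E(\pi)<\infty$, then $S_J(\pi)$ and $\pi^\dagger$ exist, and they are unique by strict convexity.

**Lemma 4.1.** *Let $\pi,\sigma$ be plans of finite score, $\mathcal J$ a finite partition of $X$, and $0<t<1$. Then*

$$
\sum_{J\in\mathcal J}\big[E(\pi+t(\sigma_J-\pi_J))-E(\pi)\big]\le t\,[E(\sigma)-E(\pi)]+\lambda\|\pi\|\,t\log\frac1{1-t}.
$$

*Proof.* The first three terms of (1.1) are convex and additive over cells, so they satisfy the inequality without the last summand.

For the fourth term, let $s_J$ and $r_J$ be the $\nu$-densities of $\mathrm P_Y\pi_J$ and $\mathrm P_Y\sigma_J$, and let $s$ and $r$ be their sums over $J$. Fix a point of $Y$ and put $g(a)=h(s+a)-h(s)$ for $a\ge-s$. This function vanishes at $0$, and its increments are non-decreasing by convexity. Hence $g(a+b)\le g(a)+g(b)$ when $a$ and $b$ have opposite signs, and $g(a)+g(b)\le g(a+b)$ when they have the same sign. Therefore

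$$
\begin{aligned}
\sum_J g(tr_J-ts_J)&\le\sum_Jg(tr_J)+\sum_Jg(-ts_J)\le g(tr)+g(-ts)\\
&\le t\,h(r)+(1-t)\,h\Big(\frac s{1-t}\Big)+h((1-t)s)-2h(s)\\
&=t\,[h(r)-h(s)]+s\,t\log\frac1{1-t}.
\end{aligned}
$$

The second line uses convexity of $h$ at $s+tr=tr+(1-t)\frac{s}{1-t}$. The third follows from the formula for $h$. Now integrate against $\lambda\nu$ and use $\int s\,\mathrm d\nu=\|\pi\|$. ∎

**Proposition 4.2.** *Let $E(\pi^0)<\infty$ and put $M=E(\pi^0)/\lambda+2\|\nu\|$. Suppose that every batch is a partition of $X$ into at most $n$ cells, and that every step decreases the score at least as much as the safe weights do. Then, for $k\ge1$,*

$$
\frac{\varepsilon}{4M}\,\|\pi^k-\pi^\dagger\|^2\le E(\pi^k)-E(\pi^\dagger)\le\frac{6n\lambda M}{k}.
$$

*Proof.* All terms of $E$ are non-negative and $h(s)\ge s-2$. So every plan with score at most $E(\pi^0)$ has mass at most $M$. By (3.5), the gaps $e_k=E(\pi^k)-E(\pi^\dagger)$ are non-increasing, and $e_0\le\lambda M$.

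In the middle term of (3.5), compare each cell solution with the candidate $(1-t)\pi^k_J+t\pi^\dagger_J$. Lemma 4.1 and the bound $\log\frac1{1-t}\le\frac t{1-t}$ give

$$
e_{k+1}\le e_k-\frac t{|\mathcal B^k|}\Big(e_k-\lambda M\frac t{1-t}\Big).
$$

If $e_k>0$, the choice $t=e_k/(e_k+2\lambda M)$ yields $e_{k+1}\le e_k-e_k^2/(6n\lambda M)$. Hence $1/e_{k+1}\ge1/e_k+1/(6n\lambda M)$ as long as $e_{k+1}>0$. This proves the upper bound.

For the lower bound, let $u$ and $v$ be the densities of $\pi^k$ and $\pi^\dagger$. The inequality $(1+a)\log(1+a)+(1-a)\log(1-a)\ge a^2$ on $[-1,1]$, with $a=\frac{u-v}{u+v}$ and $0/0=0$, gives

$$
h(u)+h(v)-2h\Big(\frac{u+v}2\Big)\ge\frac{(u-v)^2}{2(u+v)}.
$$

Using minimality of $\pi^\dagger$, convexity of the other terms of $E$, and the Cauchy–Schwarz inequality, we obtain

$$
e_k\ge E(\pi^k)+E(\pi^\dagger)-2E\Big(\frac{\pi^k+\pi^\dagger}2\Big)\ge\frac\varepsilon2\int\frac{(u-v)^2}{u+v}\,\mathrm d(\mu\otimes\nu)\ge\frac{\varepsilon}{4M}\|\pi^k-\pi^\dagger\|^2.\qquad∎
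$$

**Conclusion.** On finite spaces, convergence of unbalanced domain decomposition needs only two facts about the score: the elementary properties (2.1), and that a plan which cannot be improved in any single entry is optimal. On infinite spaces we have treated only the parallel algorithm with a Kullback–Leibler penalty on $Y$ and weights at least as good as the safe ones. As in the convergence results of [1], all cell problems are assumed to be solved exactly.
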